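\documentclass[aps,pra,amsmath,onecolumn,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cO}{{\cal O}}
\newcommand{\pf}{\noindent\emph{Proof}: }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Exponential Query Speedups in Quantum Data-Fitting on Known Networks\\ Require Large Shallow Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which known bounded-degree networks of parameters and data points allow an exponential quantum query speedup for least-squares fitting, when the classical computer can query and sample the data. They are exactly the networks with exponentially large clique minors of polynomial depth, both measured in the number of qubits. Trees, planar networks and all networks that exclude a fixed minor are therefore ruled out. On trees and on planar networks, at constant degree and accuracy, the worst-case classical query complexity of the fit quality is $\kappa^{\Theta(\log\kappa)}$, where $\kappa$ is the condition number. The quantum speedup there is superpolynomial, but only quasi-polynomial. Our main tool is a classical algorithm for bounded polynomials of a matrix with tree structure. It also simulates, in quasi-polynomial time, a continuous-time quantum walk from a vertex of any bounded-degree tree with bounded weights.
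\end{abstract}
\maketitle

Ever since least-squares problems were first solved by elimination, their cost has depended on which unknowns meet in which equations. A tree of unknowns can be eliminated leaf by leaf, and a planar network can be cut along short separators~\cite{LRT}. Many fits have such a structure: nested experimental designs and multiresolution models live on trees, and surveys live on maps. Elimination still reads all the data, however, and so it is of no use when the network is exponentially large.

Wiebe, Braun and Lloyd (WBL)~\cite{WBL} showed that a quantum computer can assess a fit of this size. Their algorithm builds on the linear-systems algorithm of~\cite{HHL}. Its cost is polynomial in the sparseness $s$, the condition number $\kappa$ and the logarithm of the number of data points. Two situations are well known in which a classical computer can compete. One is low rank~\cite{Tang,Chia}. The other is slow growth of the network, as on a lattice, because only a neighborhood of radius about $\kappa$ influences any given parameter~\cite{GLG,SF}. In general that neighborhood has $s^{\Theta(\kappa)}$ sites, and exponential classical lower bounds are known for specially built sparse matrices~\cite{MS,GL}.

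These results do not settle even the case of a tree, where the rank can be full and the growth exponential. Quantum walks on trees were proposed as a source of speedups by Farhi and Gutmann~\cite{FG}. The exponential separation that followed uses two trees welded by a random cycle~\cite{Childs}. On a single tree of depth $h$, Zhan, Kimmel and Hassidim~\cite{ZKH} found a promise problem with polynomial quantum cost and classical cost $h^{\Omega(\log\log h)}$. We know of no earlier subexponential classical algorithm for general weighted trees.

Here we give a classical algorithm of cost $\kappa^{\cO(\log\kappa)}$ for bounded-degree trees, and prove that it is optimal up to the constant in the exponent. We then extend it to every network that is known in advance. The only obstruction is a large clique minor made of short paths, and any such minor does support a hard fit.

\medskip
\emph{Fitting on a network}---
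Let $F$ be the design matrix and $y$ the data, with $\|y\|=1$. The optimal parameters and the fit quality are
\begin{equation}
\lambda=F^+y,\qquad E=\|F\lambda-y\|^2 .
\end{equation}
Norms are Euclidean or spectral. We assume that the nonzero singular values of $F$ lie in $[1/\kappa,1]$, with $\kappa\ge2$.

A \emph{network} is a graph $\Gamma$ with $n\ge2$ sites and degree at most $s$. The rows and columns of $F$ are both called \emph{indices}. A \emph{fit on $\Gamma$} places at most $s$ indices on each site, in such a way that $F_{ij}=0$ unless $i$ and $j$ lie on equal or adjacent sites. Every sparse $F$ is a fit on its own bipartite graph. A \emph{query} returns a row or column of $F$, an entry of $y$, or a random index drawn with probability $|y_i|^2$. The last two are the usual classical counterpart of a device that prepares $|y\rangle$~\cite{Tang}. A quantum computer estimates $E$ within $\delta$ at cost $\poly(s,\kappa,\log n,1/\delta)$~\cite{WBL,GSLW}.

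Let $\omega_r(\Gamma)$ be the largest number of disjoint subtrees of $\Gamma$, each of radius at most $r$, such that every two are joined by an edge. This is the size of the largest \emph{clique minor of depth $r$}~\cite{PRS}. For all $r$ it is at most $2$ on trees and at most $4$ on planar networks.

\begin{theorem}\label{upper}
Let $0<\delta\le1/2$. There is an $r=(\kappa/\delta)^{\cO(1)}\log^2n$ such that a classical algorithm that knows $\Gamma$ and the placement of the indices can estimate $E$ within $\delta$, with probability at least $1-\delta$, using
\begin{equation}\label{cost}
\bigl(s\kappa\,\omega_r(\Gamma)\log n/\delta\bigr)^{\cO(\log(\kappa/\delta))}
\end{equation}
queries. The same holds for any prescribed $\lambda_j$. If $E\le1-\delta$, it can also sample $j$ from $|\lambda_j|^2/\|\lambda\|^2$ within total variation distance $\delta$.

If $\Gamma$ is planar, the factor $\omega_r(\Gamma)\log n$ can be dropped. If $\Gamma$ is a rooted tree with an oracle for placement, parents, children and depth, then it need not be known, and the planar bound also counts arithmetic operations.
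\end{theorem}

\begin{theorem}\label{minor}
Let $s\ge4$ and $r\ge1$, and suppose that $w=\omega_r(\Gamma)$ exceeds an absolute constant. Then there is a fit on $\Gamma$ with a known $F$ of full column rank and $\kappa=\cO(r^2\log^2w)$ for which estimating $E$ within $1/10$ takes $\Omega(\sqrt w/\log^{3/2}w)$ classical queries.
\end{theorem}

\begin{theorem}\label{tree}
For every large $\kappa$ there is a known tree with $s=3$ and $\log n\le\kappa$ on which deciding between $E\le0.01$ and $E\ge0.99$ takes $\kappa^{\Omega(\log\kappa)}$ classical queries. Here $F$ has full column rank and $y$ is a known basis vector.
\end{theorem}

The lower bounds hold for adaptive randomized algorithms with success probability $2/3$. The quantum algorithm uses polylogarithmic resources when $\kappa$ is polylogarithmic in $n$. In that regime, at constant $s$ and $\delta$, the logarithm of~\eqref{cost} is $\cO(\log\log n)\cdot(\log\omega_r+\log\log n)$. Theorems~\ref{upper} and~\ref{minor} therefore give the following criterion.

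\begin{corollary}
Fix $s\ge4$ and a family of known networks $\Gamma_n$. The following are equivalent.

(i) For some $a,c>0$ and infinitely many $n$, estimating $E$ within $1/10$ for fits on $\Gamma_n$ with $\kappa\le\log^an$ takes at least $\exp(\log^cn)$ classical queries.

(ii) For some $a,c>0$ and infinitely many $n$, the network $\Gamma_n$ has a clique minor of depth at most $\log^an$ and size at least $\exp(\log^cn)$.
\end{corollary}

The proofs come in four parts: an algorithm for trees, its extension to other networks, and the two lower bounds.

\medskip
\emph{1. Algorithm for Trees}---
We allow each node of the tree to hold a set of indices, which we call a \emph{bag}. For bags $u$ and $v$ we write $H_{uv}$ for the corresponding block of a matrix $H$.

{\flushleft\emph{Input}: A Hermitian matrix $H$ with $\|H\|\le1$, whose indices are partitioned into bags that form a rooted forest. Each bag has at most $b$ indices and at most $b$ children, and $H_{uv}=0$ unless $u$ and $v$ are equal or adjacent. We are also given unit vectors $x$ and $y$, a complex polynomial $p$ of degree at most $T$ with $|p|\le1$ on $[-1,1]$, and a tolerance $\delta\le1/2$. We take $T\ge2$.}

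{\flushleft\emph{Output}: (a) An estimate of $x^\dagger p(H)y$ that is within $\delta$ with probability at least $1-\delta$. (b) If $\|p(H)y\|\ge\delta$, an index $i$ whose law is within total variation distance $\delta$ of $|(p(H)y)_i|^2/\|p(H)y\|^2$.}

{\flushleft\emph{Computational Model}: A randomized classical computer with exact arithmetic that can query and sample $x$ and $y$. An oracle returns the bag of an index, and the indices, parent, children, depth and matrix blocks of a bag.}

{\flushleft\emph{Query Complexity}: The number of queries and arithmetic operations is}
\begin{equation}\label{treecost}
(bT/\delta)^{\cO(\log T)}.
\end{equation}

\emph{Analysis of Algorithm}---
We compute the Green's functions of subtrees, as in the theory of localization on trees~\cite{AAT}, and alternate two steps. Extrapolation doubles their spectral resolution but loses accuracy. Newton's method restores the accuracy, and its correction can be sampled along single paths. Sampling a linearization along one branch was used for planning in regularized games in~\cite{Grill}, and doubling by Newton's method is standard for power series~\cite{BK}. The point here is that each doubling costs only a polynomial factor and causes no net loss of accuracy.

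We use the Chebyshev polynomials of the second kind. They satisfy
\begin{equation}\label{gen}
(1+\zeta^2-2\zeta H)^{-1}=\sum_{k\ge0}U_k(H)\zeta^k\quad(|\zeta|<1),\qquad\|U_k(H)\|\le k+1 .
\end{equation}
They are orthonormal for a probability measure on $[-1,1]$, so $p=\sum_{k\le T}a_kU_k$ with $|a_k|\le1$.

\medskip
\emph{Cutting the tree}---
To \emph{delete} a set of indices means to set their rows and columns to zero. The first lemma holds for any Hermitian $H$ with $\|H\|\le1$.

\begin{lemma}\label{delete}
Let $H'$ arise from $H$ by deleting a random set that contains each index with probability at most $\epsilon$. Then $\EE\|p(H)y-p(H')y\|\le4T^4\sqrt\epsilon$.
\end{lemma}

\pf Let $Q$ project on the deleted indices. Then $\|H'\|\le1$ and $H-H'=QH+(1-Q)HQ$. Hence $\EE\|(H-H')z\|\le2\sqrt\epsilon\,\|z\|$ for every fixed vector $z$. The resolvent identity applied to~\eqref{gen} gives
\[
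U_k(H)-U_k(H')=2\sum_{j<k}U_{k-1-j}(H')\,(H-H')\,U_j(H).
\]
Applied to $y$, this has expected norm at most $4k^3\sqrt\epsilon$. Now sum over $k\le T$.\done

We delete all bags whose depth is congruent to a uniformly random residue modulo $h$. A choice $h=\poly(T/\delta)$ makes the expected error as small as any fixed power of $\delta$. Deleted bags become isolated, and the forest falls into trees of height less than $h$. Until further notice we work in one such tree. It has at most $(b+1)^h$ bags.

\medskip
\emph{Exact elimination for a nearby matrix}---
Write $\Real A=(A+A^\dagger)/2$. Let $A$ have the block pattern of the tree, and suppose that
\begin{equation}\label{accretive}
\|A\|\le4,\qquad\Real A=\eta\cdot1,\qquad0<\eta\le1.
\end{equation}
Let $A^{(v)}$ be the principal submatrix on the subtree rooted at $v$. Its inverse has norm at most $1/\eta$. Let $G_v$ be the $vv$ block of that inverse. Taking a Schur complement gives
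\begin{equation}\label{cavity}
G_v^{-1}=A_{vv}-\sum_cA_{vc}G_cA_{cv},
\end{equation}
where $c$ runs over the children of $v$. The sum is the product of a block row of $A$, a block-diagonal matrix and a block column of $A$. Thus $\|G_v^{-1}\|\le4+16/\eta\le20/\eta$.

A \emph{table of accuracy $\nu$} is a family of matrices $\hat G_v$ with $\|\hat G_v-G_v\|\le\nu$ for all $v$. We always assume
\begin{equation}\label{basin}
\nu\le(\eta/10)^{14}.
\end{equation}
Then $\|\hat G_v^{-1}\|\le40/\eta$ and $\|\hat G_v^{-1}-G_v^{-1}\|\le800\nu/\eta^2$. Define
\begin{equation}
\Delta_v=\hat G_v^{-1}-A_{vv}+\sum_cA_{vc}\hat G_cA_{cv},\qquad\Delta=\bigoplus_v\Delta_v,\qquad\hat A=A+\Delta .
\end{equation}
Comparison with~\eqref{cavity} gives
\begin{equation}\label{backward}
\|\Delta\|\le816\nu/\eta^2\le\eta/2 .
\end{equation}
So $\Real\hat A$ is block diagonal, with blocks $K_v\ge\eta/2$. The $\hat G_v$ satisfy~\eqref{cavity} with $\hat A$ in place of $A$. By induction from the leaves, they are the \emph{exact} Green's functions of $\hat A$.

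Given a vector $a$ on the bag $v$, define a vector $\psi=\Phi_va$ on its subtree by
\begin{equation}\label{extend}
\psi_v=a,\qquad\psi_c=-\hat G_cA_{cu}\psi_u\quad\text{for each child $c$ of a bag $u$}.
\end{equation}
Then $\hat A^{(v)}\psi$ equals $\hat G_v^{-1}a$ on $v$ and vanishes elsewhere. Define $\Psi_v$ in the same way from $A^\dagger$ and the $\hat G_c^\dagger$. The block inversion formula reads
\begin{equation}\label{block}
(\hat A^{(v)})^{-1}=\Phi_v\hat G_v\Psi_v^\dagger+\bigoplus_c(\hat A^{(c)})^{-1},
\qquad\text{so that}\qquad
\hat A^{-1}=\sum_v\Phi_v\hat G_v\Psi_v^\dagger .
\end{equation}

\begin{lemma}\label{walk}
Let $\psi=\Phi_va$ or $\psi=\Psi_va$, with $\|a\|=1$. There is a probability distribution $q_\psi$ on the bags of the subtree of $v$ such that
\begin{equation}\label{dominate}
\|\psi_u\|^2\le80\eta^{-2}q_\psi(u).
\end{equation}
With $\poly(b,h)$ table lookups and operations one can sample from $q_\psi$, or compute $\psi_u$ and $q_\psi(u)$ for a given $u$.
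\end{lemma}

\pf We treat $\Phi_v$; the other case is the same. Put $\mu(u)=\Real(\psi_u^\dagger\hat G_u^{-1}\psi_u)$. The restriction of $\psi$ to the subtree of $u$ is $\Phi_u\psi_u$, so $\mu(u)$ is the value of the quadratic form $\Real\hat A^{(u)}$ on that restriction. This form is block diagonal, and hence
\[
\mu(u)=\psi_u^\dagger K_u\psi_u+\sum_c\mu(c),
\]
with all terms nonnegative. Start a walk at $v$. At $u$, move to the child $c$ with probability $\mu(c)/\mu(u)$, and stop with the remaining probability. The walk stops at $u$ with probability $q_\psi(u)=\psi_u^\dagger K_u\psi_u/\mu(v)$. Now $K_u\ge\eta/2$ and $\mu(v)\le40/\eta$ give~\eqref{dominate}. By~\eqref{extend}, only the bags on one path and their children are consulted.\done

\emph{Improving a table}---
The same walk carries out a step of Newton's method.

\begin{lemma}\label{newton}
Given a table of accuracy $\nu$ and a bag $v$, one can compute $G_v$ within $\nu^{3/2}$, except with probability $\gamma\le1/2$, using $\poly(b,h,1/\nu)\log(1/\gamma)$ lookups and operations.
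\end{lemma}

\pf On the subtree of $v$ we have $A^{-1}=\hat A^{-1}+\hat A^{-1}\Delta\hat A^{-1}+\hat A^{-1}\Delta A^{-1}\Delta\hat A^{-1}$. By~\eqref{basin} and~\eqref{backward}, the last term has norm at most $4\cdot816^2\nu^2/\eta^7\le\nu^{3/2}/2$. By~\eqref{block}, the $vv$ block of the first two terms is
\[
\hat G_v+\hat G_v\bigl(\Psi_v^\dagger\Delta\Phi_v\bigr)\hat G_v .
\]
Each entry of $\Psi_v^\dagger\Delta\Phi_v$ has the form $\sum_u\chi_u^\dagger\Delta_u\psi_u$, where $\chi$ is a column of $\Psi_v$ and $\psi$ is a column of $\Phi_v$. Draw $u$ from $q=(q_\chi+q_\psi)/2$. Then $\chi_u^\dagger\Delta_u\psi_u/q(u)$ is an unbiased estimate of the entry. By~\eqref{dominate} its modulus is at most $80\|\Delta\|/\eta^2\le40/\eta$. Since $\|\hat G_v\|\le2/\eta$, it suffices to find each of the at most $b^2$ entries within $\nu^{3/2}\eta^2/(8b)$. Hoeffding's inequality gives the stated cost.\done

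\emph{Doubling the degree}---
Fix $\xi\le(7T)^{-32}$, and let $m_k(v)$ be the $vv$ block of $U_k(H^{(v)})$. We run one stage for each power of two $t\le T$. The stage receives approximations $\hat m_k(v)$ of accuracy $\xi$ for all $v$ and all $k<t$. It returns approximations of the same accuracy for all $k<2t$. The first stage starts from $m_0(v)=1$.

Put $\rho=\xi^{1/t}$, so that $1-\rho\ge1/(2t)$. For $0\le j<4t$ define
\[
\theta_j=\frac{(2j+1)\pi}{4t},\qquad\zeta_j=\rho e^{i\theta_j},\qquad
\sigma_j=i\,e^{-i\theta_j}\operatorname{sgn}(\sin\theta_j),\qquad
A_j=\sigma_j(1+\zeta_j^2-2\zeta_jH).
\]
The term containing $H$ is anti-Hermitian. So $A_j$ satisfies~\eqref{accretive} with $\eta_j=(1-\rho^2)|\sin\theta_j|\ge1/(4t^2)$. By~\eqref{gen}, its Green's functions are $G_{j,v}=\sigma_j^{-1}\sum_km_k(v)\zeta_j^k$. The truncated sums $\sigma_j^{-1}\sum_{k<t}\hat m_k(v)\zeta_j^k$ therefore form a table of accuracy
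\[
t\xi+\sum_{k\ge t}(k+1)\rho^k\le t\xi+\frac{(t+1)\xi}{(1-\rho)^2}\le9t^3\xi\le\xi^{8/9}.
\]
Our choice of $\xi$ ensures~\eqref{basin} for $\nu=\xi^{8/9}$. Four rounds of Lemma~\ref{newton} yield tables $\hat G_{j,v}$ of accuracy $\xi^{9/2}$.

For $k<2t$, a discrete Fourier sum of~\eqref{gen} gives
\begin{equation}\label{alias}
\frac1{4t}\sum_j\zeta_j^{-k}\sigma_jA_j^{-1}=U_k(H)+\sum_{l\ge1}(-\xi^4)^lU_{k+4tl}(H).
\end{equation}
The last sum has norm at most $7t\xi^4$, and the same identity holds on every subtree. We therefore set $\hat m_k(v)=(4t)^{-1}\sum_j\zeta_j^{-k}\sigma_j\hat G_{j,v}$. Since $|\zeta_j^{-k}|\le\xi^{-2}$, the error is at most $\xi^{5/2}+7t\xi^4\le\xi$. This completes the stage.

We have defined $\cO(\log T)$ successive layers of random tables. There are at most $\poly(T)(b+1)^h$ entries in all. By a union bound, all of them are accurate except with probability $\gamma$, provided that each is computed from $\poly(b,h,1/\xi,\log(1/\gamma))$ entries of the preceding layer. The tables are never written out. An entry is computed when it is first requested and is then stored, which leaves the joint law of the entries unchanged. One entry of the last layer thus costs
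\begin{equation}\label{entry}
\bigl(bh\log(1/\gamma)/\xi\bigr)^{\cO(\log T)}.
\end{equation}

\emph{Reading out the result}---
Assume that all tables are accurate. In the last stage $2t>T$. Put $c_j=(4t)^{-1}\sigma_j\sum_ka_k\zeta_j^{-k}$, so that $\sum_j|c_j|\le2t\xi^{-2}$. Let $\hat A_j$ be the matrices defined by the final tables. By~\eqref{backward}, $\|\hat A_j^{-1}-A_j^{-1}\|\le1632\,\xi^{9/2}/\eta_j^4$. Together with~\eqref{block} and~\eqref{alias}, this shows that
\begin{equation}\label{B}
B=\sum_jc_j\hat A_j^{-1}=\sum_{j,v}c_j\Phi_{j,v}\hat G_{j,v}\Psi_{j,v}^\dagger
\qquad\text{satisfies}\qquad\|B-p(H)\|\le\xi .
\end{equation}
Only common ancestors $v$ of the bags of $i$ and $k$ contribute to $B_{ik}$. Here a bag counts as its own ancestor.

Define a Markov kernel $P(k|i)$ on the indices as follows. Choose uniformly a value $j$, an ancestor $v$ of the bag of $i$, and a column $\psi$ of $\Phi_{j,v}$ or $\Psi_{j,v}$. Draw a bag from $q_\psi$, and let $k$ be a uniform index in it. If $v$ is a common ancestor, then~\eqref{dominate} shows that each such column obeys $|\psi(k)|^2\le\poly(b,h,T)P(k|i)$ and $|\psi(i)|^2\le\poly(b,h,T)P(i|k)$. Substituting in~\eqref{B} gives
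\begin{equation}\label{twosided}
|B_{ik}|^2\le L^2P(k|i)P(i|k),\qquad L=\poly(b,h,1/\xi).
\end{equation}
We can sample from $P$, and compute entries of $P$ and $B$, with $\poly(b,h,T)$ lookups. Taking direct sums extends $B$ and $P$ to the whole forest. Bounds of the form~\eqref{twosided} are the basis of Stahlke's simulation method~\cite{Stahlke}.

For output (a), draw $i$ with probability $|x_i|^2$ and then $k$ from $P(\cdot|i)$. The variable $B_{ik}y_k/(x_iP(k|i))$ has mean $x^\dagger By$. Its second moment is at most
\begin{equation}\label{variance}
\sum_{i,k:\,P(k|i)>0}\frac{|B_{ik}y_k|^2}{P(k|i)}\le L^2\sum_k|y_k|^2\sum_iP(i|k)=L^2 .
\end{equation}
An average of $\poly(L/\delta)$ samples suffices.

For output (b), draw $k_1$ with probability $|y_{k_1}|^2$ and $i$ from $P(\cdot|k_1)$. Reject if $P(k_1|i)=0$. Otherwise draw $k_2,\dots,k_m$ independently from $P(\cdot|i)$, and put
\[
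X_a=\frac{B_{ik_a}y_{k_a}}{P(k_a|i)},\qquad W_a=\frac{|y_{k_a}|^2P(i|k_a)}{P(k_a|i)} .
\]
Let $\bar X$ and $\bar W$ be their averages over $a$. Accept $i$ with probability $|\bar X|^2/(L^2\bar W)$. This is at most one, because $|X_a|^2\le L^2W_a$. The tuple $(i,k_1,\dots,k_m)$ is drawn with probability $W_1\prod_aP(k_a|i)$. The acceptance rule is symmetric in the $k_a$, so we may replace $W_1$ by $\bar W$ when summing over them. Hence $i$ is accepted with probability
\[
L^{-2}\,\EE_i|\bar X|^2=L^{-2}\bigl(|(By)_i|^2+V_i/m\bigr).
\]
Here $\EE_i$ draws all the $k_a$ independently from $P(\cdot|i)$, and $V_i$ is the variance of $X_1$ under that law. By~\eqref{variance}, $\sum_iV_i\le L^2$. Since $\|p(H)y\|\ge\delta$, it suffices to take both $m$ and the number of trials to be $\poly(L/\delta)$.

Finally, take $\xi$ to be a large fixed power of $\delta/(7T)$. The readout visits $\poly(L/\delta)$ trees, and these are selected by the samples from $x$ and $y$ independently of the tables. With $\gamma=1/\poly(L/\delta)$, it meets an inaccurate tree with probability at most $\delta/10$. Otherwise it runs exactly as it would if all inaccurate tables were replaced by accurate ones. Now~\eqref{entry} gives~\eqref{treecost}.\done

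Algorithm 1 also covers quantum walks. Let $H$ be supported on a tree of bounded degree that is given only by an adjacency oracle, and let the walk start at one vertex. We take that vertex as the root, so that parents and depths are learned during the exploration. On $[-1,1]$, the function $z\mapsto e^{-i\tau z}$ is within $\delta$ of a polynomial of degree $\cO(\tau+\log(1/\delta))$. Thus, for $\|H\|\le1$, the position at time $\tau\ge2$ can be sampled to constant accuracy in $\tau^{\cO(\log\tau)}$ steps.

\medskip
\emph{2. Fitting on Other Networks}---
We reduce a general network to a forest of bags by deleting a few random sites.

{\flushleft\emph{Input}: A fit on $\Gamma$, the bound $\kappa$ and a tolerance $\delta$.}

{\flushleft\emph{Output}: The estimates and the sample described in Theorem~\ref{upper}.}

{\flushleft\emph{Computational Model}: Queries to $F$ and $y$ are counted. The network and the placement of the indices are known.}

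{\flushleft\emph{Query Complexity}: As in~\eqref{cost}.}

\medskip
\emph{Algorithm}---
Following WBL, we put $H=\left(\begin{smallmatrix}0&F\\F^\dagger&0\end{smallmatrix}\right)$ and pad $y$ and $\lambda$ with zeros. Then $\lambda=H^+y$, and $E$ is the weight of $y$ on the kernel of $H$. The polynomials
\[
p_1(z)=(1-z^2)^m,\qquad p_2(z)=\frac{1-p_1(z)}{z\sqrt m}
\]
are bounded by one on $[-1,1]$. The bound on the singular values gives
\[
|y^\dagger p_1(H)y-E|\le e^{-m/\kappa^2},\qquad\|\sqrt m\,p_2(H)y-\lambda\|\le\kappa e^{-m/\kappa^2}.
\]
Also $\|\lambda\|\ge\|F\lambda\|=\sqrt{1-E}$. All three tasks therefore reduce to outputs (a) and (b), with $T=\cO(\kappa^2\log(\kappa/\delta))$ and with tolerance a fixed power of $\delta/\kappa$. By Lemma~\ref{delete}, we may first delete the indices on a random set of sites, provided that each site is chosen with probability at most $\epsilon$, a suitable fixed power of $\delta/\kappa$. The following lemma is proved in the appendix.

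\begin{lemma}\label{fragile}
For $0<\epsilon<1$ there is an $r=\cO(\epsilon^{-1}\log^2n)$ and a random set $X$ of sites such that each site lies in $X$ with probability at most $\epsilon$, and $\Gamma-X$ always has treewidth less than $r\,\omega_r(\Gamma)^2$.
\end{lemma}

A graph of degree at most $s$ and treewidth less than $k$ has a partition into sets of $\cO(sk)$ vertices that form a forest, with every edge inside one set or between adjacent sets~\cite{DO,Wood}. Apply this to $\Gamma-X$, and discard the forest edges that carry no edge of $\Gamma$. Each set then has $\cO(s^2k)$ indices and $\cO(s^2k)$ neighbors. Deleted sites form isolated bags. Algorithm 1 with $b=\cO(s^2r\,\omega_r(\Gamma)^2)$ now gives~\eqref{cost}.

For a planar network we use Baker's layering in place of Lemma~\ref{fragile}. Deleting the breadth-first layers in one residue class modulo $\ell$ leaves treewidth $\cO(\ell)$~\cite{Baker,Eppstein}. A random class with $\ell=\lceil1/\epsilon\rceil$ gives $b=\cO(s^2/\epsilon)$. For a rooted tree the sites themselves are the bags, and algorithm 1 applies directly. This proves Theorem~\ref{upper}.\done

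\emph{3. Networks with Large Shallow Minors}---
We prove Theorem~\ref{minor} by laying out a fast Hadamard transform inside the minor. Let $U$ be the normalized Walsh--Hadamard matrix of order $M$, a power of two. Let $f$ and $g$ have unknown entries $\pm1/\sqrt M$. Aaronson and Ambainis~\cite{AA} proved that deciding between $|g^\dagger Uf|\le1/100$ and $g^\dagger Uf\ge3/5$ takes $\Omega(\sqrt M/\log M)$ classical queries. The same problem underlies the lower bound of~\cite{MS}, where the network is not prescribed.

The transform consists of $\log_2M$ layers of $2\times2$ Hadamard gates on $M$ wires. Replace each gate by two vertices, one where its wires merge and one where they separate, and join them by an edge that carries both wires. With the inputs and outputs, this gives a simple graph of degree at most three on $M(2+\log_2M)$ vertices. Choose the largest $M$ for which this number is at most $w$, so that $M=\Theta(w/\log w)$.

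Assign one subtree of the minor to each vertex, and a connecting edge of $\Gamma$ to each edge. Any three sites of a tree are joined to some site of it by paths that are otherwise disjoint, and possibly of length zero. Hence $\Gamma$ contains a subdivision of our graph in which every edge is a path of length at most $4r+1$.

Put one parameter on a site for each wire that passes through it. A parameter that is not an input should equal its predecessor or, where two wires merge, the Hadamard combination of its two predecessors. Write these rules as $\lambda_a=(W\lambda)_a$, and let the input rows of $W$ be zero. Then $\|W\|\le1$, and $W^D=0$ for some $D=\cO(r\log w)$. Therefore $\|(1-W)^{-1}\|\le D$. Let $e$ be the part of $(1-W)\lambda$ outside the inputs, and put $\theta=1/(100D)$. Define the fit by
\[
F\lambda=(e,\ \theta\lambda_{\rm in},\ \theta\lambda_{\rm out}),\qquad y=(0,f,g)/\sqrt2 .
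\]
Each site carries at most four indices. We have $\|F\|\le3$ and $\|F\lambda\|\ge\theta\|(1-W)\lambda\|\ge\theta\|\lambda\|/D$. So $F/3$ has full column rank and $\kappa\le300D^2$.

Among parameters with $e=0$, the least squared error is $E_0=(1-g^\dagger Uf)/2$. For all parameters $\|\lambda_{\rm out}-U\lambda_{\rm in}\|\le D\|e\|$, and the optimal ones have $\|e\|\le1$. Hence $\sqrt{E_0}-1/100\le\sqrt E\le\sqrt{E_0}$. The two cases give $E\ge0.48$ and $E\le0.2$. Samples from $y$ are uniform on a known set and reveal nothing, so the bound of~\cite{AA} applies.\done

\emph{4. Hard Fits on Trees}---
We prove Theorem~\ref{tree} by iterating a gate whose answer depends on which levels of a tree carry the variation of its input. Hiding the relevant levels is an idea of~\cite{ZKH}. We spread the variation thinly over many levels, which makes the classical cost of one gate polynomial in its depth.

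\medskip
\emph{The gate}---
Let $d$ be a large power of two. Take a complete binary tree of depth $2d^2$. Nodes at even depth compute the arithmetic mean of their children, and nodes at odd depth compute the harmonic mean. Each leaf is a \emph{cell}, which computes the arithmetic mean of its own $d$ inputs from $\{1,2\}$ by a further binary tree.

Label the two edges below each node of the main tree by $+1$ and $-1$, in either order. For $\beta\in\{0,1\}$ and a given cell, let $S_\beta$ be the sum of the labels on those edges of its path that leave a node whose depth has parity $\beta$. Let $[S]$ denote $S$ clipped to $[-d/2,d/2]$. An input has \emph{type $\beta$} if, for some labeling, every cell contains exactly $d/2+[S_\beta]$ twos. The value of a cell is then $3/2+[S_\beta]/d$.

For an input of type $\beta$, the value of a node depends only on its depth and on the partial sum above it. At depths of the other parity both children thus have the same value. Let $S$ be a sum of $d^2$ independent signs. For type 0 the root has the value $\EE(3/2+[S]/d)=3/2$. For type 1 it has the value $\alpha$, where
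\[
\frac1\alpha=\EE\,\frac1{3/2+[S]/d}=\EE\,\frac{3/2}{9/4-([S]/d)^2}\ge\frac23+\frac1{12}\Pr(|S|\ge d/2)\ge\frac23+\frac1{64}.
\]
The last step is the Paley--Zygmund inequality, with $\EE S^2=d^2$ and $\EE S^4\le3d^4$. Thus $1\le\alpha\le3/2-1/30$. We end the gate with the increasing affine map that sends $\alpha$ to $1$ and $3/2$ to $2$. Its slope is at most $30$, and its intercept has modulus at most $45$. The gate now computes, exactly, a partial Boolean function $g$ with inputs and output in $\{1,2\}$.

Write $R$ for randomized query complexity with error $1/3$.

\begin{lemma}
$R(g)=\Omega(\sqrt d)$.
\end{lemma}

\pf In world $\beta$, choose the labeling uniformly and place the twos uniformly within each cell. We couple the runs of a deterministic algorithm with $q<d$ queries in the two worlds, revealing labels only along the paths to visited cells. The $j$th term of $S_0$ is read at depth $2j$ in world 0, and the $j$th term of $S_1$ at depth $2j+1$ in world 1. On the first path we make all these pairs equal.

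Suppose that the answers have agreed so far, and that a new path branches from the explored paths at a node of depth $e$. If $2j+1<e$, both $j$th terms are inherited from an earlier path through that node. If $2j>e$, both are fresh uniform signs, and we make them equal. Only one value of $j$ remains. Each path therefore has at most one more unequal pair than an earlier one, and $|S_0-S_1|\le2q$ in every visited cell.

The inputs of a cell are drawn without replacement. So the conditional probabilities that the next answer is a two differ by at most $2q/(d-q)$ between the worlds. The two runs can thus be coupled to agree except with probability $2q^2/(d-q)$. This must be at least $1/3$.\done

Gavinsky, Lee, Santha and Sanyal~\cite{GLSS} proved that $R(f\circ g)=\Omega\bigl(R_{4/9}(f)\sqrt{R(g)}\bigr)$ for every relation $f$ and partial Boolean function $g$. Here $R_{4/9}$ allows error $4/9$, and $R_{4/9}(f)=\Omega(R(f))$ when $f$ is itself a partial Boolean function. We compose $g$ with itself to $k=\log_2d$ levels. The resulting formula needs
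\begin{equation}\label{composed}
(cd^{1/4})^k=d^{\Omega(\log d)}
\end{equation}
queries, where $c>0$ is an absolute constant.

\medskip
\emph{The matrix}---
For a real symmetric matrix $J$ on a rooted tree, define pivots by $\pi_v=J_{vv}-\sum_cJ_{vc}^2/\pi_c$. We build $J$ so that every node of the formula is a vertex whose pivot is its value. An input is a leaf with diagonal entry $1$ or $2$. The other nodes use auxiliary vertices. Unless stated otherwise, diagonal entries are zero and edge weights are one.
\begin{itemize}
\item For an arithmetic mean of $x_1$ and $x_2$, put an auxiliary vertex above each argument. Their pivots are $-1/x_i$. Join both to the node with weight $1/\sqrt2$.
\item For a harmonic mean, join both arguments to one auxiliary vertex with weight $1/\sqrt2$. Its pivot is $-(1/x_1+1/x_2)/2$. Join it to the node.
\item For an affine map $x\mapsto a+a'x$, put an auxiliary vertex above the argument. Join it to the node with weight $\sqrt{a'}$, and give the node the diagonal entry $a$.
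\end{itemize}
Finally, subtract one from the diagonal entry of the root $o$. Then $\pi_o\in\{0,1\}$ is the answer. The tree has degree at most three, and $\|J\|\le100$. Only the diagonal entries of the leaves are unknown.

Put $\psi_o=1$ and $\psi_c=-J_{vc}\psi_v/\pi_c$ for each child $c$ of $v$. Then $J\psi=\pi_oe_o$, where $e_o$ is the basis vector of the root. Give a formula node of value $x_v\in[1,2]$ the weight $\psi_v^2x_v$. An argument $c$ of an arithmetic mean has $\psi_c^2=\psi_v^2/2$. An argument of a harmonic mean has $\psi_c^2=\psi_v^2x_v^2/(2x_c^2)$. In both cases the weights of the arguments add up to the weight of the node. An affine map multiplies the weight by at most $60$. So each of the $\cO(kd^2)$ levels of the formula has total weight at most $2\cdot60^k$. At an auxiliary vertex, $|\psi|$ is at most twice its value at an adjacent formula node. Hence $\|\psi\|^2=\cO(kd^260^k)\le d^9$ for large $d$.

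Let $\theta^2=1/(100d^9)$. Obtain $H$ from $J/200$ by multiplying the row of $o$ and the column of $o$ by $\theta$, so that $\|H\|\le1/2$. Let $\phi_o=1$, and $\phi_v=\theta\psi_v$ for $v\ne o$. Then $\|\phi\|^2\le1.01$ and $H\phi=\pi_o\theta^2e_o/200$. Define the fit by
\[
F=\begin{pmatrix}H\\ \tau\cdot1\end{pmatrix},\qquad y=\begin{pmatrix}e_o\\0\end{pmatrix},\qquad\tau=\theta^2/4000 .
\]
Each site carries one parameter and two data points, and all singular values lie in $[\tau,1]$.

If $\pi_o=0$, then $(\phi,0)$ is orthogonal to the columns of $F$, so $E\ge1/\|\phi\|^2\ge0.99$. If $\pi_o=1$, the parameters $200\phi/\theta^2$ fit the first block exactly, so $E\le\|\phi\|^2/400\le0.01$. A query reveals at most one input of the formula. Given $\kappa$, take the largest $d$ with $1/\tau\le\kappa$. Then $d=\Theta(\kappa^{1/9})$ and $\log n=\cO(kd^2)$, which is less than $\kappa$. Theorem~\ref{tree} follows from~\eqref{composed}.\done

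\emph{Remark}: These results have three limitations. First, the criterion concerns the hardest fit on a network, and a particular $F$ may be easy even when large minors are present. Second, for general networks Theorem~\ref{upper} counts queries. It bounds the running time only when the deleted set and the bags can be computed locally. Third, apart from trees, the network is assumed to be known. We do not know whether a planar network that is given only by an adjacency oracle can support an exponential speedup.

\appendix
\section{Removing Sites to Bound the Treewidth}

Here we prove Lemma~\ref{fragile}. The argument is a weighted form of the separator construction of Plotkin, Rao and Smith~\cite{PRS}. Random deletions that leave small treewidth were studied by Dvo\v{r}\'ak~\cite{Dvorak}.

Put $\alpha=\epsilon/(2\log_2(2n))$, $r=2+2\lceil\ln n/\ln(1+\alpha)\rceil$ and $w=\omega_r(\Gamma)$. By the minimax theorem, it suffices to find, for each probability measure $\mu'$ on the sites, a set $X$ with $\mu'(X)\le\epsilon$ whose removal leaves treewidth less than $rw^2$. Let $\mu$ be the average of $\mu'$ and the uniform measure. Every site then has weight at least $1/(2n)$, and it suffices to achieve $\mu(X)\le\epsilon/2$.

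We recursively process pairs $(C,{\cal T})$. Here $C$ is a connected set of sites. The family ${\cal T}$ consists of disjoint, pairwise adjacent trees outside $C$. Each has radius at most $r$, has at most $rw$ sites, and is adjacent to $C$. Together they contain every neighbor of $C$ that is not already in $X$. We begin with the components of $\Gamma$ and empty families. There are two cases.

Suppose first that some nonempty $S\subset C$ has $\mu(S)\le\mu(C)/2$ and $\mu(\partial S)\le\alpha\mu(S)$, where $\partial S$ is the set of its neighbors in $C\setminus S$. Add $\partial S$ to $X$, and charge $\alpha\mu(v)$ to each $v\in S$. Continue with each component of $C\setminus\partial S$, keeping the members of ${\cal T}$ that are adjacent to it. Whenever a site is charged, the weight of its component falls by at least half. So it is charged at most $\log_2(2n)$ times, and $\mu(X)\le\epsilon/2$ at the end.

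Suppose next that no such $S$ exists. Then the weight of every ball in $C$ grows by a factor greater than $1+\alpha$ per step, until it exceeds $\mu(C)/2$. Any two balls of that weight intersect, so $C$ has diameter at most $r$. Take a breadth-first tree of $C$. Keep its root, and one path from the root to a neighbor of each member of ${\cal T}$. Call the resulting tree $Z$. Then ${\cal T}\cup\{Z\}$ is a clique minor of depth $r$. It therefore has at most $w$ members, and $|Z|\le1+(w-1)r\le rw$. Continue with each component of $C\setminus Z$, keeping the members of ${\cal T}\cup\{Z\}$ that are adjacent to it.

In both cases $C$ shrinks, so the recursion ends. To each call assign the sites of ${\cal T}$, together with those of $Z$ in the second case. These sets have size at most $rw^2$. Every site outside $X$ first appears in some $Z$, and it occurs in a connected part of the recursion tree. Its tree is retained as long as the site has a neighbor in the current $C$, so both ends of every edge of $\Gamma-X$ occur in a common set. The sets thus form a tree decomposition of $\Gamma-X$ of width less than $rw^2$.\done

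\end{document}
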